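\documentclass{ifacconf}
\usepackage{amsmath,mathtools,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Exact Worst-Case Limits on Local Stability of Real-Time NMPC with Linearly Convergent Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how fast an optimizer has to converge for a real-time method for nonlinear model predictive control to be guaranteed locally stable. The plant has a controllable linearization, the warm start is differentiable at the equilibrium, and the optimizer is only known to reduce its error by a factor $\kappa$ per sample. A formula is derived for the closed-loop convergence factor, in the worst case over such optimizers and the best case over all problem formulations and error norms. If this factor exceeds one, every formulation is destabilized by some admissible optimizer. If it is below one, a quadratic cost makes all of them stabilizing. For single-input plants and unshifted iterations, the critical convergence rate of the optimizer is the sum of the unstable exponents of the plant. Shifting $N$ stored inputs changes it to the larger of the dominant exponent and that sum divided by $N$.
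\end{abstract}

\end{frontmatter}

\section{Introduction}
Nonlinear model predictive control (NMPC) defines its feedback law through an optimization problem that changes at every sampling instant. When there is no time to solve it, the iterations can be spread over successive samples, as in the real-time iteration scheme of \cite{Diehl2002}. The plant and the optimizer then form one dynamical system, whose stability has to be established separately from that of exact NMPC.

Attractivity of the real-time iteration scheme was proved by \cite{Diehl2005} with a shifted warm start and by \cite{Diehl2007} without one. Stability for sufficiently many iterations per sample was shown by \cite{Graichen2010} and \cite{Liao2020}, and explicit iteration bounds for linear plants were given by \cite{Liao2022}. \cite{Zanelli2020} treat the optimizer as an arbitrary map that contracts Q-linearly with a factor $\kappa<1$. They prove that one iteration per sample is enough if the sampling time $T$ is short. This was extended by \cite{Zanelli2021}, and a contraction-based analysis was given by \cite{Chen2025}. These conditions are sufficient ones. They do not tell how large the convergence rate $\ln(1/\kappa)/T$ really has to be, or how much of it a better cost or warm start could save.

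In this paper, both questions are answered for local stability and for the class of optimizers of \cite{Zanelli2020}. We assume a controllable linearization and a warm start that is differentiable at the equilibrium. Theorem~\ref{thm:main} gives the best closed-loop convergence factor that can be guaranteed for the whole class. Its lower bound holds for every solution map and every norm, and so for all costs, constraints and discretizations.

For a single-input plant, let $\alpha$ be the largest real part of a continuous-time eigenvalue, and let $h$ be the sum of the positive real parts. The critical value of $\ln(1/\kappa)/T$ is then
\begin{equation}\label{eq:intro}
\begin{aligned}
&h &&\text{without shift},\\
&\max\{\alpha,\,h/N\} &&\text{with a shift of $N$ inputs}.
\end{aligned}
\end{equation}
Corollary~\ref{cor:standard} also covers several inputs. No differentiable warm start that ignores the measured state has a critical rate below $\alpha$. For linear plants and linear solution maps, Theorem~\ref{thm:supervisor} shows that even arbitrary logic with memory, fed by the optimizer alone, gains at most a factor $1+\kappa$ per sample over the limit set by $\alpha$. All lower bounds are worst-case statements, and a particular algorithm can do better than its contraction factor suggests.

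The number $h$ is also the threshold of the data-rate theorem \citep{Nair2004}. The closest earlier results concern multiplicative input errors. \cite{Elia2001} and \cite{Fu2005} find the largest sector that permits quadratic stabilization of a single-input linear plant, and \cite{Ranade2019} treat scalar plants with uncertain input gain. Our upper bound uses the modified Riccati map of \cite{Sinopoli2004} as a tool. Holding, zeroing and shifting inputs have been studied for lossy links by \cite{Schenato2009} and \cite{Quevedo2011}. The main new step here is the matching lower bound, which assumes neither a quadratic Lyapunov function nor any regularity of the solution map.

\subsection{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, while $|\cdot|$, applied to a vector, is the norm in which the optimizer contracts. For $P\succeq0$ we set $\|\xi\|_P^2:=\xi^\top P\xi$. The closed Euclidean ball of radius $r$ about the origin is $\mathcal B(r)$, the spectral radius is $\rho(\cdot)$, Lebesgue measure is $\vol$, and $\I$ is the identity. Stacked vectors are written $(x,z)$.

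\section{System and Optimizer Models}
\subsection{System Dynamics}
The sampled plant is
\begin{equation}
x_+=\psi(x,u),\qquad x\in\R^{n_x},\quad u\in\R^{n_u}.
\end{equation}

\begin{assum}[Plant]\label{as:plant}
We have $\psi(0,0)=0$, and $\psi$ is differentiable at the origin. Its Jacobians $(A,B)$ there form a controllable pair.
\end{assum}

\subsection{Optimizer Dynamics}
The optimizer stores an iterate $z\in\R^{n_z}$, which may contain inputs, states, multipliers and internal variables. The applied input is $u=Mz$. Before the next problem is addressed, the iterate is replaced by a warm start $w(x,z)$.

\begin{assum}[Warm Start]\label{as:warm}
The matrix $M$ has full row rank. We have $w(0,0)=0$, and $w$ is differentiable at the origin.
\end{assum}

\begin{defn}[Formulation and Optimizer]\label{def:opt}
A \emph{formulation} consists of a map $\bar z:\R^{n_x}\to\R^{n_z}$ with $\bar z(0)=0$ and a norm $|\cdot|$ on $\R^{n_z}$. For $\kappa\in(0,1)$, a \emph{$\kappa$-optimizer} is a map $\varphi$ such that, for all $x$ and $z$,
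\begin{equation}\label{eq:contr}
|\varphi(x,z)-\bar z(x)|\le\kappa\,|z-\bar z(x)|.
\end{equation}
\end{defn}

In NMPC, $\bar z(x)$ solves the optimal control problem with initial state $x$. If it is defined only near the origin, it can be extended arbitrarily. The map $\varphi$ represents all iterations performed in one sample. Inequality \eqref{eq:contr} is the contraction assumption of \cite{Zanelli2020}, who take $w(x,z)=z$ and the Euclidean norm. As in their work, $\varphi$ need not be continuous.

\begin{rem}\label{rem:newton}
Suppose that $\bar z(x)$ minimizes a quadratic cost with Hessian $H\succ0$, and that $|\cdot|=\|\cdot\|_H$. Then \eqref{eq:contr} says that the optimality gap shrinks by the factor $\kappa^2$. Each step allowed by \eqref{eq:contr} is in this case a Newton-type step. Indeed, a scaled reflection $\Delta$, self-adjoint for the inner product of $H$ and of norm at most $\kappa$, maps the old error to the new one. The step then uses the symmetric Hessian approximation $H(\I-\Delta)^{-1}$, which lies between $H/(1+\kappa)$ and $H/(1-\kappa)$.
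\end{rem}

\section{System-Optimizer Dynamics}
\begin{defn}[Coupled Dynamics]
The state $\xi:=(x,z)\in\R^n$, with $n:=n_x+n_z$, evolves according to
\begin{equation}\label{eq:loop}
x_+=\psi(x,Mz),\qquad z_+=\varphi(x_+,w(x,z)).
\end{equation}
The \emph{idle map} $\Psi(\xi):=(\psi(x,Mz),w(x,z))$ describes the same loop with the optimizer switched off. We denote its Jacobian at the origin by $F$, and define $G$ by $Gv:=(0,v)$.
\end{defn}

With $v:=\bar z(x_+)-w(x,z)$ and $e:=z_+-\bar z(x_+)$, the loop becomes
\begin{equation}\label{eq:game}
\xi_+=\Psi(\xi)+G(v+e),\qquad |e|\le\kappa|v|.
\end{equation}
Thus the formulation requests a correction $v$, and the optimizer delivers it with relative error at most $\kappa$.

The pair $(F,G)$ is controllable. A left eigenvector of $F$ that annihilates $G$ has no $z$-part, so its $x$-part would be a left eigenvector of $A$ that annihilates $BM$, and hence $B$.

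\begin{defn}[Limiting Factor]
A \emph{quotient} of $F$ is a pair $(\Pi,\Lambda)$ of real matrices, where $\Pi$ has full row rank $d\ge1$ and $\Pi F=\Lambda\Pi$. Let $k:=\rank\Pi G$. The \emph{limiting factor} is
\begin{equation}\label{eq:varrho}
\varrho(\kappa):=\max_{(\Pi,\Lambda)}\big(\kappa^{k}\,|\det\Lambda|\big)^{1/d}.
\end{equation}
\end{defn}

The pair $(\Lambda,\Pi G)$ inherits controllability, so $1\le k\le d$. The eigenvalues of $\Lambda$ are among those of $F$. Hence the maximum involves finitely many functions of $\kappa$, and $\varrho$ is continuous. The quotient associated with a dominant real eigenvalue or conjugate pair gives the first of the bounds
\begin{equation}\label{eq:bounds}
\kappa\,\rho(F)\le\varrho(\kappa)\le\kappa^{1/n}\rho(F).
\end{equation}

\subsection{Unavoidable Growth}
We first show that corrections with relative error $\kappa$ cannot compress $k$-dimensional volume by more than the factor $\kappa^k$. The following lemma is a uniform-scaling inequality of Kneser--Poulsen type; see \cite{Rehder1980} for the case of translates.

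\begin{lem}\label{lem:balls}
Let $D$ be the closed unit ball of a norm on $\R^k$, and let $K\subset\R^k$ be compact. Let $K'$ be the union of the balls $c+\tau D$ over all $c\in\R^k$ and $\tau\ge0$ with $c+\kappa\tau D\subset K$. Then $K'$ has outer measure at most $\kappa^{-k}\vol K$.
\begin{pf}
Consider first finitely many balls $c_i+\tau_iD$, and set $f_i(p):=|p-c_i|_D-\tau_i$, where $|\cdot|_D$ is the norm of $D$. Assign to each point $p$ the smallest index that minimizes $f_i(p)$. Let $U_i$ be the set of points of the union that have index $i$. These Borel sets partition the union, and $U_i\subset c_i+\tau_iD$.

For $p\in U_i$, put $p':=c_i+\kappa(p-c_i)$. Then
\begin{equation*}
f_i(p')=f_i(p)-|p-p'|_D,\quad f_j(p')\ge f_j(p)-|p-p'|_D
\end{equation*}
for all $j$, so $p'$ also has index $i$. The sets $c_i+\kappa(U_i-c_i)$ are therefore disjoint, and they lie in $c_i+\kappa\tau_iD$. This gives
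\begin{equation}\label{eq:finite}
\kappa^k\vol\bigcup_i(c_i+\tau_iD)\le\vol\bigcup_i(c_i+\kappa\tau_iD).
\end{equation}

For $\varepsilon>0$, the set $K'$ lies in the open set $O$ formed by the interiors of the balls $c+(\tau+\varepsilon)D$. Every compact subset of $O$ is covered by finitely many of these balls, and $c+\kappa(\tau+\varepsilon)D\subset K+\varepsilon D$. Thus \eqref{eq:finite} yields $\kappa^k\vol O\le\vol(K+\varepsilon D)$. Since $K$ is compact, the right-hand side tends to $\vol K$ as $\varepsilon\to0$. \qed
\end{pf}
\end{lem}

Next, the volume estimate is turned into a seminorm that the optimizer can force to grow, whatever correction is requested. The construction follows the idea of extremal norms \citep{Barabanov1988,Hu2017}.

\begin{prop}\label{prop:growth}
Let Assumptions~\ref{as:plant} and~\ref{as:warm} hold, let $|\cdot|$ be any norm, and let $0<\lambda<\varrho(\kappa)$. Then there are a seminorm $g$ on $\R^n$ and a constant $c_0>0$ such that, for all $\xi$ and $v$,
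\begin{equation}\label{eq:growth}
\max_{|e|\le\kappa|v|}g\big(F\xi+G(v+e)\big)\ge\lambda g(\xi)+c_0|v|.
\end{equation}
\begin{pf}
Take a maximizing quotient in \eqref{eq:varrho} and set $\Gamma:=\Pi G$. The matrix $\Lambda$ is invertible because $\varrho(\kappa)>0$. For a seminorm $q$ on $\R^d$, define
\begin{align*}
m_q(p,\tau)&:=\max_{|e|\le1}q(p+\tau\Gamma e),\qquad \tau\ge0,\\
(\mathcal Tq)(y)&:=\inf_v\,m_q(\Lambda y+\Gamma v,\kappa|v|),
\end{align*}
and $\beta_q:=m_q(0,1)$. Comparing $e$ with $-e$ shows that
\begin{equation}\label{eq:m}
m_q(p,\tau)\ge\max\{q(p),\,\beta_q\tau\}.
\end{equation}
The function $m_q$ is jointly convex and nondecreasing in $\tau$. Hence $\mathcal Tq$ is convex and, being absolutely homogeneous, a seminorm. The operator $\mathcal T$ is monotone and positively homogeneous. It maps norms to norms, since \eqref{eq:m} and $q(\Lambda y)\le q(\Lambda y+\Gamma v)+\beta_q|v|$ give $q(\Lambda y)\le(1+1/\kappa)(\mathcal Tq)(y)$.

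\emph{Step 1: the iterates of $\mathcal T$ grow.} Let $q$ be a norm. The set $D:=\{\Gamma e:|e|\le1\}$ is the unit ball of a norm on the $k$-dimensional range of $\Gamma$. If $(\mathcal Tq)(y)<1$, then there is a $v$ for which $c:=\Lambda y+\Gamma v$ satisfies
\begin{equation*}
c+\kappa|v|D\subset\{q\le1\},\qquad \Lambda y\in c+|v|D.
\end{equation*}
Apply Lemma~\ref{lem:balls} in each affine subspace parallel to the range of $\Gamma$. By Fubini's theorem,
\begin{equation*}
|\det\Lambda|\,\vol\{\mathcal Tq\le1\}\le\kappa^{-k}\vol\{q\le1\}.
\end{equation*}
Let $q_0:=\|\cdot\|$ and $q_j:=\mathcal T^jq_0$, and write $\|q\|_\infty$ for the maximum of $q$ on the Euclidean unit ball. The set $\{q_j\le1\}$ contains the Euclidean ball of radius $1/\|q_j\|_\infty$, and its volume is at most $\varrho(\kappa)^{-dj}\vol\{q_0\le1\}$. Therefore $\|q_j\|_\infty\ge\varrho(\kappa)^j$.

\emph{Step 2: a growing seminorm.} Fix $\lambda'\in(\lambda,\varrho(\kappa))$ and let
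\begin{equation*}
g_i:=\max_{0\le j\le i}(\lambda')^{-j}q_j.
\end{equation*}
Then $\|g_i\|_\infty\to\infty$, and monotonicity of $\mathcal T$ gives $\lambda'g_i\le\max\{\lambda'q_0,\mathcal Tg_i\}$. The seminorms $g_i/\|g_i\|_\infty$ are $1$-Lipschitz. A subsequence therefore converges locally uniformly to a seminorm $q$ with $\|q\|_\infty=1$. Passing to the limit for fixed $y$ and $v$, we obtain
\begin{equation}\label{eq:super}
m_q(\Lambda y+\Gamma v,\kappa|v|)\ge\lambda'q(y).
\end{equation}

\emph{Step 3: large corrections are penalized.} For $v=0$, inequality \eqref{eq:super} reads $q(\Lambda y)\ge\lambda'q(y)$. The proper subspace $\ker q$ is thus invariant under $\Lambda^{-1}$, and so under $\Lambda$. By controllability it cannot contain the range of $\Gamma$, which means that $\beta_q>0$. By \eqref{eq:m}, the left-hand side of \eqref{eq:super} is also at least $\kappa\beta_q|v|$. A convex combination of the two bounds proves \eqref{eq:growth} with $g(\xi):=q(\Pi\xi)$ and $c_0:=(1-\lambda/\lambda')\kappa\beta_q$. \qed
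\end{pf}
\end{prop}

\subsection{Achievable Contraction}
For $P\succeq0$, define the symmetric matrix $\mathcal R_\kappa(P)$ by
\begin{equation}\label{eq:ric}
\begin{aligned}
\xi^\top\mathcal R_\kappa(P)\xi:={}&\kappa^2\|F\xi\|_P^2\\
&+(1-\kappa^2)\min_v\|F\xi+Gv\|_P^2 .
\end{aligned}
\end{equation}
This is the modified Riccati map of \cite{Sinopoli2004} with loss probability $\kappa^2$ and zero weights. It is monotone and positively homogeneous, and it is continuous on positive definite matrices. We use a regularized eigenvalue problem for it, a device also employed by \cite{Jia2025}.

\begin{lem}\label{lem:ric}
If $\lambda>\varrho(\kappa)$, then there is a $P\succ0$ with $\mathcal R_\kappa(P)\prec\lambda^2P$.
\begin{pf}
If $\tr P=1$, then $\tr\mathcal R_\kappa(P)\le\|F\|^2$. For $\varepsilon>0$, the map that sends $P$ to $\mathcal R_\kappa(P)+\varepsilon\I$, divided by its trace, is therefore a continuous self-map of the nonempty compact convex set
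\begin{equation*}
\Big\{P:\ \tr P=1,\ P\succeq\frac{\varepsilon}{\|F\|^2+n\varepsilon}\,\I\Big\}.
\end{equation*}
Brouwer's theorem gives $P_\varepsilon\succ0$ and $\sigma_\varepsilon>0$ with $\mathcal R_\kappa(P_\varepsilon)+\varepsilon\I=\sigma_\varepsilon P_\varepsilon$. If $\sigma_\varepsilon\le\lambda^2$ for some $\varepsilon$, the claim follows.

Otherwise, let $P\succeq0$ be a limit point of $P_\varepsilon$ as $\varepsilon\to0$. Then $\tr P=1$ and, for all $\xi$ and $v$,
\begin{equation}\label{eq:limit}
\lambda^2\|\xi\|_P^2\le\kappa^2\|F\xi\|_P^2+(1-\kappa^2)\|F\xi+Gv\|_P^2 .
\end{equation}
Taking $v=0$ shows that the preimage of $\ker P$ under $F$ is contained in $\ker P$. Its dimension is at least that of $\ker P$, so the two coincide and $\ker P$ is $F$-invariant. Writing $P=\Pi^\top\Pi$ with $\Pi$ of full row rank thus produces a quotient $(\Pi,\Lambda)$.

Let $\Theta$ be the orthogonal projector onto the range of $\Pi G$. Minimizing over $v$ in \eqref{eq:limit} gives
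\begin{equation*}
\lambda^2\I\preceq\Lambda^\top\big(\I-(1-\kappa^2)\Theta\big)\Lambda .
\end{equation*}
Taking determinants yields $\lambda^{2d}\le\kappa^{2k}(\det\Lambda)^2$, which contradicts $\lambda>\varrho(\kappa)$. \qed
\end{pf}
\end{lem}

\section{Exact Stability Limit}
The two preceding estimates meet at $\varrho(\kappa)$, and both carry over to the nonlinear loop.

\begin{thm}[Exact Limit]\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:warm} hold and let $\kappa\in(0,1)$.

(i) Let $0<\lambda<\varrho(\kappa)$. For every formulation there are a $\kappa$-optimizer, a subspace $\mathcal X\ne\{0\}$ and constants $c,r>0$ such that the solutions of \eqref{eq:loop} with $\xi_0\in\mathcal X$ satisfy
\begin{equation*}
\|\xi_t\|\ge c\,\lambda^t\|\xi_0\|
\end{equation*}
as long as $\xi_0,\dots,\xi_{t-1}\in\mathcal B(r)$.

(ii) Let $\lambda>\varrho(\kappa)$. There is a positive definite quadratic cost
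\begin{equation}\label{eq:J}
J(x,z)=V(x)+|z-Sx|^2,
\end{equation}
where $S$ is a matrix and $|\cdot|$ is an inner-product norm, with the following property. For this norm and for $\bar z(x)=Sx$, or any $\bar z(x)=Sx+o(\|x\|)$, there is an $r>0$ such that every $\kappa$-optimizer gives $J(\xi_+)\le\lambda^2J(\xi)$ on $\mathcal B(r)$.

In particular, if $\varrho(\kappa)<1$, then some formulation makes the origin locally exponentially stable for all $\kappa$-optimizers. If $\varrho(\kappa)>1$, then every formulation has a $\kappa$-optimizer for which the origin is unstable in the sense of Lyapunov.
\begin{pf}
(i) By increasing $\lambda$ slightly, we may assume that no eigenvalue of $F$ has modulus $\lambda$. Let $\mathcal X$ be the spectral subspace for the eigenvalues of modulus greater than $\lambda$. It is nonzero by \eqref{eq:bounds}. Adapted norms on $\mathcal X$ and on the complementary spectral subspace provide seminorms $a,b$ on $\R^n$ and an $\eta>0$ such that $a+b$ is a norm, $b$ vanishes on $\mathcal X$, and
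\begin{equation*}
a(F\xi)\ge(\lambda+\eta)a(\xi),\qquad b(F\xi)\le(\lambda-\eta)b(\xi).
\end{equation*}
Take $g$ and $c_0$ from Proposition~\ref{prop:growth}. Choose $\delta>0$ with $2\delta(a+b)(Gv)\le c_0|v|$ for all $v$, and define
\begin{equation*}
\chi:=g+\delta(a-b).
\end{equation*}
Since $|v+e|\le2|v|$, a maximizer $e$ in \eqref{eq:growth} satisfies
\begin{equation*}
\chi\big(F\xi+G(v+e)\big)\ge\lambda\chi(\xi)+\delta\eta\,(a+b)(\xi).
\end{equation*}
The function $\chi$ is globally Lipschitz, and $\Psi(\xi)-F\xi=o(\|\xi\|)$. Hence there is an $r>0$ such that, for all $\xi\in\mathcal B(r)$ and all $v$,
\begin{equation}\label{eq:chetaev}
\max_{|e|\le\kappa|v|}\chi\big(\Psi(\xi)+G(v+e)\big)\ge\lambda\chi(\xi).
\end{equation}

Now let $\varphi(x,z)$ be any maximizer of $\chi(x,\cdot)$ over the closed ball with center $\bar z(x)$ and radius $\kappa|z-\bar z(x)|$. This is a $\kappa$-optimizer. By \eqref{eq:game} and \eqref{eq:chetaev}, it gives $\chi(\xi_+)\ge\lambda\chi(\xi)$ on $\mathcal B(r)$. The claim follows because $\chi\ge\delta(a+b)$ on $\mathcal X$, while $\chi$ is bounded above everywhere by a multiple of $\|\cdot\|$.

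(ii) Take $P$ from Lemma~\ref{lem:ric} and set $J(\xi):=\|\xi\|_P^2$. Completing the square gives \eqref{eq:J} with $|v|:=\|Gv\|_P$. Writing $(x',z'):=F\xi$, definition \eqref{eq:ric} becomes
\begin{equation}\label{eq:ricsplit}
\xi^\top\mathcal R_\kappa(P)\xi=V(x')+\kappa^2|z'-Sx'|^2 .
\end{equation}
Up to terms of order $o(\|\xi\|)$, we have $x_+=x'$, $w(x,z)=z'$ and $\bar z(x_+)=Sx'$. By \eqref{eq:contr},
\begin{equation*}
|z_+-Sx_+|\le\kappa|z'-Sx'|+o(\|\xi\|),
\end{equation*}
with a remainder that does not depend on $\varphi$. Therefore $J(\xi_+)\le\xi^\top\mathcal R_\kappa(P)\xi+o(\|\xi\|^2)$, and the strict inequality of Lemma~\ref{lem:ric} absorbs the remainder near the origin.

The final statements follow by choosing $\lambda$ between $1$ and $\varrho(\kappa)$. \qed
\end{pf}
\end{thm}

\begin{rem}
For unshifted iterations, a linear change of the variable $z$ turns the norm in (ii) into the Euclidean one and preserves $w(x,z)=z$. The limit is therefore also exact for Euclidean contraction, provided that the variables may be rescaled in this way.

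If $\rho(F)\le1$, then \eqref{eq:bounds} gives $\varrho(\kappa)<1$ for every $\kappa<1$. This agrees with schemes that need only a decrease of the cost \citep{Scokaert1999,Feller2017}, in which the warm start uses the state and is itself a stabilizing controller. If $w$ does not depend on $x$, then $F$ is block triangular and
\begin{equation}\label{eq:universal}
\varrho(\kappa)\ge\kappa\,\rho(A).
\end{equation}
\end{rem}

\subsection{Critical Rates for Standard Warm Starts}
We now take $w(x,z)=Wz$. The \emph{unshifted} method has $W=\I$, and a \emph{cold start} has $W=0$. The \emph{shift of $N$ inputs} acts on $z=(u_0,\dots,u_{N-1})$, with $Mz=u_0$. It drops $u_0$ and appends either $0$ or a copy of $u_{N-1}$.

Quotients of $A$ are defined like those of $F$. A quotient is \emph{unstable} if all eigenvalues of $\Lambda$ lie outside the closed unit disc.

\begin{cor}\label{cor:standard}
Let Assumptions~\ref{as:plant} and~\ref{as:warm} hold. Consider the shift of $N$ inputs, or set $N=1$ for the unshifted method and the cold start, with any $n_z$. Let $C_N:=[B,AB,\dots,A^{N-1}B]$ and
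\begin{equation}\label{eq:mu}
\mu_N:=\max_{(\Pi_x,\Lambda)}|\det\Lambda|^{1/\rank(\Pi_xC_N)},
\end{equation}
where the maximum is over the unstable quotients of $A$, and $\mu_N:=1$ if there are none. Then $\varrho(\kappa)-1$ has the sign of $\kappa\mu_N-1$.

For $N\ge n_x$, we have $\mu_N=\max\{1,\rho(A)\}$. For $n_u=1$,
\begin{equation}\label{eq:single}
\mu_N=\max\{\rho(A),\ \mathcal M(A)^{1/N}\},
\end{equation}
where $\mathcal M(A)$ is the product of $\max\{1,|\zeta|\}$ over the eigenvalues $\zeta$ of $A$, counted with multiplicity.
\begin{pf}
Whether $\varrho(\kappa)$ reaches or exceeds $1$ is decided by the quotients with $\kappa^k|\det\Lambda|\ge1$. For such a quotient, projecting onto the unstable spectral subspace of $\Lambda$ does not decrease $|\det\Lambda|$ and does not increase $k$. Only unstable quotients of $F$ therefore matter.

With $\Pi=[\Pi_x,\Pi_z]$, the equation $\Pi F=\Lambda\Pi$ reads
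\begin{equation*}
\Pi_xA=\Lambda\Pi_x,\qquad \Lambda\Pi_z-\Pi_zW=\Pi_xBM .
\end{equation*}
Since $\rho(W)\le1$, the second equation has the unique solution
\begin{equation}\label{eq:sylv}
\Pi_z=\sum_{i\ge0}\Lambda^{-i-1}\Pi_xBMW^i .
\end{equation}
The range of $\Pi_x$ is $\Lambda$-invariant and so contains that of $\Pi_z$. Hence the unstable quotients of $F$ correspond exactly to those of $A$, and $k=\rank\Pi_z$.

Put $Y:=\Pi_xB$. For $W=\I$ and $W=0$, we get $\Pi_z=(\Lambda-\I)^{-1}YM$ and $\Pi_z=\Lambda^{-1}YM$, so $k=\rank Y$. For the shift that appends zero, $\Lambda^N\Pi_z=[\Lambda^{N-1}Y,\dots,Y]$. For the shift that repeats the last input, the blocks of $\Lambda^{N-1}(\Lambda-\I)\Pi_z$ are $Y$ and $(\Lambda-\I)\Lambda^jY$ for $0\le j\le N-2$. In both cases $k=\rank\Pi_xC_N$, which proves the first claim.

Controllability gives $k=d$ for $N\ge n_x$, and $k=\min\{d,N\}$ for $n_u=1$. A quotient with $k=d$ contributes at most $\rho(A)$ to \eqref{eq:mu}, and one with $k=N$ at most $\mathcal M(A)^{1/N}$. If $\rho(A)>1$, then a dominant eigenvalue or pair contributes at least $\rho(A)$. For $n_u=1$, the full unstable quotient contributes at least $\mathcal M(A)^{1/N}$. If $\rho(A)\le1$, both formulas give $1$. \qed
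\end{pf}
\end{cor}

Let the plant be sampled from a continuous-time system, so that $A=e^{A_cT}$, and let the sampled pair be controllable with $n_u=1$. Then $\rho(A)=e^{\alpha T}$ and $\mathcal M(A)=e^{hT}$, and \eqref{eq:single} gives \eqref{eq:intro}. For $h>0$, the critical sampling time is
\begin{equation}\label{eq:Tstar}
T^\star=\frac{\ln(1/\kappa)}{\max\{\alpha,h/N\}} .
\end{equation}
Stability can be guaranteed for $T<T^\star$ and cannot be guaranteed for $T>T^\star$. If the processor fixes the rate $\nu$, so that $\kappa=e^{-\nu T}$, then the threshold on $\nu$ does not depend on $T$ at all.

\subsection{Attainment by Optimal Control Problems}
The cost in Theorem~\ref{thm:main} is a general quadratic form. For the warm starts above, with $z$ consisting of inputs, it can be replaced by a tracking cost with geometric weights.

\begin{prop}\label{prop:ocp}
Let Assumptions~\ref{as:plant} and~\ref{as:warm} hold with $w(x,z)=Wz$ and $(M,W)$ observable. Let $l$ be a positive definite quadratic form on $\R^{n_x}\times\R^{n_u}$, and let $\lambda>\varrho(\kappa)$. Then there are $\gamma>0$ and $Q\succeq0$ such that, in Theorem~\ref{thm:main}(ii), $Sx$ can be taken as the solution of
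\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_z\ &\sum_{i\ge0}\gamma^i\big(l(s_i,u_i)+s_i^\top Qs_i\big)\\
\text{s.t. }\ &s_0=x,\quad s_{i+1}=As_i+Bu_i,\quad u_i=MW^iz,
\end{aligned}
\end{equation}
and $|\cdot|$ as a multiple of the norm of its Hessian.
\begin{pf}
Choose $\theta\in(\kappa,1)$ with $\varrho(\theta)<\lambda$, and define $Q_l$ by $\xi^\top Q_l\xi:=l(x,Mz)$. Lemma~\ref{lem:ric} and scaling give a $P_0\succ0$ with $Q_l+\mathcal R_\theta(P_0)\preceq\lambda^2P_0$. The sequence $P_{j+1}:=\lambda^{-2}(Q_l+\mathcal R_\theta(P_j))$ is nonincreasing. Its limit $\tilde P\succeq0$ is a fixed point, because decreasing limits commute with the minimum in \eqref{eq:ric}. With $\tilde J(\xi):=\|\xi\|_{\tilde P}^2$ and $V(x):=\min_z\tilde J(x,z)$, this means
\begin{equation}\label{eq:bellman}
\lambda^2\tilde J(\xi)=l(x,Mz)+\theta^2\tilde J(F\xi)+(1-\theta^2)V(s_1).
\end{equation}

Set $\gamma:=\theta^2/\lambda^2$. By \eqref{eq:bounds}, $\theta\rho(F)<\lambda$, so $\gamma^i\tilde J(F^i\xi)\to0$. Iterating \eqref{eq:bellman} gives
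\begin{equation*}
\lambda^2\tilde J(\xi)=\sum_{i\ge0}\gamma^i\big(l(s_i,u_i)+(1-\theta^2)V(s_{i+1})\big).
\end{equation*}
Observability makes $\tilde J$ positive definite. With $s^\top Qs:=(1-\theta^2)V(s)/\gamma$, the objective of \eqref{eq:ocp} equals $\lambda^2\tilde J(x,z)+x^\top Qx$.

Finally, let $E:=\tilde J-V$ and define $P\succ0$ by $\|\xi\|_P^2:=V(x)+(\theta/\kappa)^2E(\xi)$. As a function of $z$, this form has the same minimizer as \eqref{eq:ocp} and a proportional Hessian. By \eqref{eq:ricsplit} and \eqref{eq:bellman},
\begin{equation*}
\xi^\top\big(\lambda^2P-\mathcal R_\kappa(P)\big)\xi=l(x,Mz)+\lambda^2\Big(\frac{\theta^2}{\kappa^2}-1\Big)E(\xi).
\end{equation*}
The right-hand side is positive definite, so the proof of Theorem~\ref{thm:main}(ii) applies to this $P$. \qed
\end{pf}
\end{prop}

If the shift is consistent with the optimal solution, the stability threshold implied by \eqref{eq:universal} is reached without changing the cost. Only the norm has to be adapted.

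\begin{prop}\label{prop:conventional}
Let Assumptions~\ref{as:plant} and~\ref{as:warm} hold with $w(x,z)=Wz$ and $\rho(W)\le1$. Let $\bar z(x)=Sx+o(\|x\|)$, and suppose that $\bar A:=A+BMS$ satisfies $\rho(\bar A)<1$ and $WS=S\bar A$. If $\kappa\rho(A)<1$, then there is an inner-product norm for which every $\kappa$-optimizer makes the origin locally exponentially stable.
\begin{pf}
In the coordinates $(x,e)$ with $e:=z-Sx$, the matrix $F$ is block triangular with diagonal blocks $\bar A$ and $Z:=W-SBM$. Every eigenvalue of $Z$ is thus an eigenvalue of $A$ or of $W$, so $\kappa\rho(Z)<1$. Choose an inner-product norm in which $\kappa Z$ has operator norm $\theta<1$. Then
\begin{equation*}
|e_+|\le\theta|e|+o(\|\xi\|),\quad x_+=\bar Ax+BMe+o(\|\xi\|).
\end{equation*}
Let $|\cdot|_x$ be a norm in which $\bar A$ is a strict contraction. For small $\delta>0$, the norm $|e|+\delta|x|_x$ decreases geometrically near the origin. \qed
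\end{pf}
\end{prop}

The hypotheses on $S$ and $W$ hold for the usual multiple shooting iterate $z=(s_0,u_0,\dots,u_{N-1},s_N)$ with any $N\ge1$, a positive definite quadratic stage cost and the Riccati terminal cost, if the shift appends one step of the linear-quadratic regulator. In that case $Sx$ is the regulator trajectory from $x$, and the nonzero eigenvalues of $W$ are those of $\bar A$.

\subsection{Nonsmooth Warm Starts with Memory}
It remains to ask whether \eqref{eq:universal} can be avoided by giving up differentiability. A \emph{supervisor} is any deterministic rule that chooses the warm start $\hat z_t$ from $z_0,\dots,z_{t-1}$, receives an iterate $z_t$ with
\begin{equation}\label{eq:oracle}
|z_t-\bar z(x_t)|\le\kappa\,|\hat z_t-\bar z(x_t)|,
\end{equation}
and chooses $u_t$ from $z_0,\dots,z_t$. It knows the model, but the state reaches it only through the optimizer. The interval argument below parallels that of \cite{Sikorski1987} for fixed points of scalar contractions.

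\begin{thm}\label{thm:supervisor}
Let $\psi(x,u)=Ax+Bu$ and $\bar z(x)=Sx$, and let $|\cdot|$ be any norm. For every supervisor, $\delta>0$ and $t\ge1$, there are an $x_0$ with $\|x_0\|\le\delta$ and iterates satisfying \eqref{eq:oracle} such that
\begin{equation}\label{eq:supervisor}
\|x_t\|\ge\delta\Big(\frac{\kappa\,\rho(A)}{1+\kappa}\Big)^{t}.
\end{equation}
If $n_x=n_u=n_z=1$ and $BS\ne0$, then a supervisor that knows $\delta$ keeps $\|x_t\|$ at or below this value for all $t$, all $\|x_0\|\le\delta$ and all admissible iterates.
\begin{pf}
Let $y$ be a unit vector with $\|A^ty\|=\|A^t\|\ge\rho(A)^t$. We maintain a segment of initial states, starting with $[-\delta y,\delta y]$, all of which are consistent with the same iterates. They then receive the same inputs.

At each instant, the solutions for these states form an affine image of the segment, of some length $L$ in the norm $|\cdot|$. If $L=0$, return the common solution. Otherwise one endpoint $p_0$ has distance at least $L/2$ from the warm start $\hat z$. Let $p_\tau$ be the point of the image at distance $\tau$ from $p_0$, and return $p_{\kappa L/2}$. For $0\le\tau\le\kappa L/(1+\kappa)$,
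\begin{equation*}
|p_{\kappa L/2}-p_\tau|=|\kappa L/2-\tau|\le\kappa(L/2-\tau)\le\kappa|\hat z-p_\tau| .
\end{equation*}
In either case we can keep the fraction $\kappa/(1+\kappa)$ of the segment. After $t$ steps, its endpoints lead to states at distance $2\delta(\kappa/(1+\kappa))^t\|A^t\|$. One of them satisfies \eqref{eq:supervisor}.

In the scalar case, suppose that the supervisor knows $|x|\le R$, and let it use $\hat z=0$. An iterate with $z/S\ge0$ confines $x$ to the interval between $(z/S)/(1+\kappa)$ and $\min\{R,(z/S)/(1-\kappa)\}$. This interval has length at most $2\kappa R/(1+\kappa)$, and the case $z/S<0$ is symmetric. The input that sends its midpoint to zero ensures $|x_+|\le\kappa|A|R/(1+\kappa)$. \qed
\end{pf}
\end{thm}

Thus differentiability cannot simply be dropped from Theorem~\ref{thm:main}. In this linear setting, however, no supervisor can guarantee stability once $\alpha T>\ln(1+1/\kappa)$.

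\section{Illustrative Example}
We first return to the example of \cite{Zanelli2020}, a double integrator whose iterate is a single input. For unshifted iterations and any $T>0$,
\begin{equation*}
F=\begin{bmatrix}1&T&T^2/2\\0&1&T\\0&0&1\end{bmatrix}.
\end{equation*}
Every quotient has $\det\Lambda=1$ and $k=1$, so $\varrho(\kappa)=\kappa^{1/3}$. With a cost as in Proposition~\ref{prop:ocp}, no restriction on the sampling time is needed. On the other hand, no cost can guarantee that the closed loop converges at more than a third of the rate of the optimizer.

With a cold start, quotients with $\det\Lambda\ne0$ have $d\le2$, and $\varrho(\kappa)=\kappa^{1/2}$. With a shift of two inputs that appends zero, the sum \eqref{eq:sylv} is finite and gives $k=d$ for these quotients, so $\varrho(\kappa)=\kappa$. For $\kappa=1/8$, the three limiting factors are $0.5$, about $0.354$, and $0.125$. In the worst case, reusing the unshifted iterate is therefore slower than discarding it.

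Next, take $A_c=\operatorname{diag}(3,4,5)$, the input matrix $(1,1,1)$ and $\kappa=1/2$. Here $h=12$ and $\alpha=5$. By \eqref{eq:Tstar}, the critical sampling times are approximately $0.058$ without shift, $0.116$ with $N=2$, and $0.139$ with $N\ge3$. With a linear solution map, no supervisor can guarantee stability beyond $\ln(3)/5\approx0.220$.

With two inputs, the limit also depends on how the modes are actuated. Quotients of this plant correspond to subsets of its modes, and sampling only rescales the rows of the input matrix. If these rows are $[1\ 0]$, $[1\ 1]$ and $[0\ 1]$, then \eqref{eq:mu} gives the critical rate $12/2=6$ for unshifted iterations. If they are $[1\ 0]$, $[0\ 1]$ and $[0\ 1]$, then the two fastest modes share one input and the critical rate is $4+5=9$.

\section{Conclusions and Outlook}
For plants with controllable linearization and differentiable warm starts, we have determined the best local convergence factor that follows from Q-linear contraction of the optimizer alone. It depends only on $\kappa$ and on the linearized loop with the optimizer switched off. This yields exact critical convergence rates and sampling times, and it measures the benefit of shifting.

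The boundary case $\varrho(\kappa)=1$ is not decided here, and the size of the region of attraction is not estimated. For supervisors, the exact limit is established only for scalar plants. Corresponding limits along time-varying references, and for restricted families of algorithms, are natural next questions.

\end{document}
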